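# Continuous-Time Multi-Agent Path Finding Can Be Solved Completely at Every Radius but One

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Agent Path Finding in Continuous Time (MAPF$_R$), agents may wait for arbitrary real durations. Known optimal solvers are guaranteed to terminate only when a solution exists. We study termination on all inputs in the standard model: congruent discs that move at unit speed along straight edges, with rational coordinates and radius. We give an algorithm that returns an optimal solution or reports that none exists. For each graph and choice of starts and goals, it terminates at every radius except possibly one. This critical radius can be approximated to any precision in polynomial space. We then prove that no algorithm removes the exception. With 20 agents on an undirected graph, it is undecidable whether an instance is solvable, even under the promise that it either has no solution or has one in which the discs never touch.

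## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free routes that bring a team of agents to their goals [15]. In the classical model time is discrete, so there are finitely many joint states and solvability is decidable. Conflict-Based Search (CBS) [14] finds optimal solutions in this model, and a recent variant also terminates on unsolvable instances [17].

MAPF$_R$ gives the agents a shape and lets them wait for any real duration. Continuous-time CBS (CCBS) [2] was proposed as an optimal solver for it. Li, Chen, Vered and Harabor [9] showed that CCBS can run forever or discard solutions, depending on how its constraints are read. They asked whether MAPF$_R$ can be solved optimally, and how solvability can be verified. Combrink, Roselli and Fabian [3, 4] have since given solvers that return an optimal solution whenever one exists, in a finite-precision model. These solvers have no termination guarantee on unsolvable instances.

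In this work we determine how much termination can be guaranteed for congruent unit-speed discs on straight-line graphs with rational data. Fix the graph, the starts and the goals, and let $r^*$ be the supremum of the radii at which a solution exists. We prove two matching results.

- There is a sound and optimal algorithm that terminates on every instance, unless the radius equals $r^*$ and the instance is unsolvable. Moreover, $r^*$ can be approximated in polynomial space (Theorem 1).
- No algorithm separates the instances that can be solved with positive clearance from those that cannot be solved at all, even for 20 agents (Theorem 2). Consequently every sound solver runs forever on some unsolvable instances of radius $r^*$.

The second result extends the incompleteness of [9] from particular branching rules to all algorithms, with completeness now including unsolvable inputs. It holds whether or not touching counts as a collision.

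We finish with consequences for discrete waits, stopping rules and inexact arithmetic.

## 2 MAPF$_R$ Problem Definition

We use the model of [2, 9]. A *layout* $I$ consists of a finite graph $G=(V,E)$, directed or undirected, and start and goal vertices for $k\ge2$ agents. Vertices are distinct points of $\mathbb Q^2$. Edges are straight segments and may cross. We write $\ell$ and $L$ for positive rational lower and upper bounds on the edge lengths.

A *plan* is a finite sequence of moves and waits that takes an agent from its start, at time $0$, to its goal, where it stays. A move traverses a whole edge at unit speed. A wait takes place at a vertex and has any positive real duration.

A *solution at radius* $r>0$ is a set of plans in which any two agents are always at distance at least $2r$. Its cost is the sum of the times at which the agents finish their last moves. A solution *has clearance* if these distances always exceed $2r$. An *instance* is a pair $(I,r)$ with $r$ rational.

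**Definition 1.** The *critical radius* $r^*(I)$ is the supremum of the radii at which $I$ has a solution, or $0$ if there are none.

Shrinking the discs preserves solutions. Hence $(I,r)$ is solvable if $r<r^*$ and unsolvable if $r>r^*$. Plans are finite, so the minimum distance in a solution is attained. Thus $(I,r)$ has a solution with clearance exactly when $r<r^*$.

## 3 Background

### 3.1 The Guarantees of Existing Solvers

**Definition 2.** A solver is *sound* if every answer it gives, a solution or "unsolvable", is correct. It is *optimal* if every solution it returns has minimum cost. A sound solver is *solution complete* if it terminates on all solvable instances, and *complete* if it terminates on all instances.

Li et al. [9] prove that CCBS is not solution complete, and that it becomes so when every wait has unit duration. The solvers of [3, 4] are optimal and solution complete in their arithmetic model. If only one disc may move at a time, the state space is finite. Solvability in that model is NP-hard [1], and in fact PSPACE-complete [18].

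### 3.2 Tools and Earlier Ideas

We use three classical results.

- **Tarski [16].** The first-order theory of the ordered field of reals has effective quantifier elimination.
- **Savitch [13].** Nondeterministic and deterministic polynomial space coincide.
- **Minsky [12].** It is undecidable whether a deterministic two-counter machine halts when started with both counters zero. An instruction of such a machine either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

Several of our ideas have precedents in verification. Rounding event times goes back to the digitisation of timed systems [7]. Procedures that terminate on robust inputs, or answer up to a tolerance, appear in [5, 6]. Miller [11] simulated counter machines by timed automata with irrational constants. Henzinger and Raskin [8] showed that undecidability for timed and hybrid systems can survive the removal of equality tests. Storing a bounded quantity together with its complement is standard for Petri nets [10].

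These results do not apply directly to MAPF$_R$. An agent cannot adjust the duration of a move, and it is free to wait at any vertex unless another disc drives it away.

## 4 Termination Away from the Critical Radius

### 4.1 Slowing Down a Solution

Departure times cannot simply be rounded. Consecutive moves may have no wait between them, so rounding errors would accumulate without bound. We first slow the whole solution down, which leaves spare time around every move.

**Lemma 1.** *Let $0<\varepsilon<r$, $\delta=\varepsilon/L$ and $0<h\le\delta\ell$. In a solution at radius $r$, replace the start time $\tau$ of each move by any time*
$$\tau'\in[(1+\delta)\tau,\ (1+\delta)\tau+h].$$
*The result is a solution at radius $r-\varepsilon$, and its cost is at most $1+\delta$ times the original cost.*

*Proof.* Let $x_i(t)$ be the original position of agent $i$, and put $\tilde x_i(t)=x_i(t/(1+\delta))$. These slowed trajectories stay at mutual distance at least $2r$.

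Consider a move of length $d$ that originally starts at $\tau$. The slowed trajectory performs it during $J=[(1+\delta)\tau,(1+\delta)(\tau+d)]$. Since $h\le\delta d$, we have $[\tau',\tau'+d]\subseteq J$. The new moves of an agent therefore do not overlap, and the cost bound holds.

Outside the intervals $J$, the new position equals $\tilde x_i(t)$. Inside $J$ both lie on the same edge, and the difference in progress is piecewise linear in time. This difference is zero at the ends of $J$. At the two breakpoints $\tau'$ and $\tau'+d$ its absolute value is at most $\delta d$. So every agent stays within $\delta L=\varepsilon$ of its slowed trajectory, and all distances are at least $2r-2\varepsilon$. ∎

### 4.2 Two Finite Searches

Call a solution *$h$-regular* if every move starts at an integer multiple of $h$. Put $S=|V|+2|E|L/h$.

**Lemma 2.** *For rational $h,r>0$, the existence of an $h$-regular solution at radius $r$ is decidable in polynomial space. It is also decidable in time $S^{O(k)}$ times a polynomial in the input length. If such a solution exists, one has cost at most $khS^k$.*

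*Proof.* At a multiple of $h$, each agent is at a vertex or has travelled a positive multiple of $h$ along an edge in one of two directions. This gives at most $S^k$ joint states, each of polynomial size.

In one step of duration $h$, each agent at a vertex waits or starts a move. The other agents continue their moves. An agent that arrives during the step waits until the step ends.

Whether two agents collide during a step is expressed by one of finitely many fixed first-order formulas, whose parameters are rationals of polynomial size. After eliminating the quantifiers from these formulas once, we can check a step in polynomial time.

The $h$-regular solutions correspond to the paths from the start state to the goal state. Savitch's theorem gives the space bound, and graph search gives the time bound. A shortest path has fewer than $S^k$ steps, which gives the cost bound. ∎

**Lemma 3.** *Given an instance and an integer $B$, one can decide whether there is a solution of cost at most $B$. If there is, one can compute an optimal solution with algebraic start times.*

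*Proof.* Such a solution has at most $B/\ell$ moves, so there are finitely many choices of walks for the agents. Fix one choice. The vectors of start times that give a solution of cost at most $B$ form a bounded, first-order definable set. This set is closed, because positions depend continuously on start times and all constraints are non-strict. Quantifier elimination decides whether it is empty, and otherwise yields an algebraic point of minimum cost. We take the best result over all choices of walks. ∎

### 4.3 The Algorithm

**Theorem 1.** *The following hold in the model of Section 2, for any number of agents.*

1. *Given $(I,r)$ and a rational $\varepsilon\in(0,r)$, one can in polynomial space correctly assert either that $(I,r)$ is unsolvable or that $(I,r-\varepsilon)$ is solvable.*
2. *Given $I$ and a rational $\varepsilon>0$ in binary, one can compute $r^*(I)$ to within $\varepsilon$ in polynomial space.*
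3. *There is a sound and optimal solver that terminates on every instance $(I,r)$, unless $r=r^*(I)$ and the instance is unsolvable.*

*Proof.* Let $\mathrm{Test}(r,\varepsilon)$ ask whether there is an $h$-regular solution at radius $r-\varepsilon$, where $h=\varepsilon\ell/L$. By Lemma 2 it runs in polynomial space. If it succeeds, $(I,r-\varepsilon)$ is solvable. If it fails, $(I,r)$ is unsolvable, since each interval in Lemma 1 contains a multiple of $h$. This proves (1).

For (2), run $\mathrm{Test}(r,\varepsilon)$ for $r=2\varepsilon,3\varepsilon,\dots$ until it fails. It fails at the latest when $2(r-\varepsilon)$ exceeds the distance between two starts. At the first failure we have $r-2\varepsilon\le r^*\le r$, and we output $r-\varepsilon$.

For (3), perform the following steps for $j=1,2,\dots$

- If there is a solution of cost at most $j$, return an optimal one by Lemma 3.
- If $\mathrm{Test}(r,2^{-j}r)$ fails, return "unsolvable".

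Both answers are correct, and the first step eventually succeeds on every solvable instance. An unsolvable instance has $r\ge r^*$. If $r>r^*$, the test fails as soon as $2^{-j}r<r-r^*$. ∎

## 5 Termination Failure at the Critical Radius

We now reduce the halting problem to MAPF$_R$, in such a way that halting machines give solutions with clearance. By Lemma 1, every departure in such a solution can be perturbed. The reduction therefore cannot force exact timing.

We use one-sided bounds instead. Two groups of agents are forced to sweep past a row of other agents at least once every $P$ time units. Each row agent must run a lap between sweeps. The time it has in hand, which we call its *energy*, changes by at most $P$ minus the length of the lap. Any deviation from the ideal schedule loses energy, so it cannot help. A finite computation, on the other hand, can afford a small loss in each lap.

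### 5.1 From Counters to Energies

Fix a two-counter machine $M$ and let $\alpha=\sqrt2-1$. We first describe a nondeterministic finite-state program with four real variables, a pair $(u,u')$ for each counter. All variables start at $1/3$. A *step* adds a constant to one variable, and is allowed only if the result lies in $[0,1]$. The program uses four operations:

- *Rotate forward:* add $\alpha$ or $\alpha-1$.
- *Rotate backward:* add $-\alpha$ or $1-\alpha$.
- *Check $u>1/2$:* add $-1/2$, then add $1/2$.
- *Check $u<1/2$:* add $1/2$, then add $-1/2$.

Between operations each variable lies in $1/3+\alpha\mathbb Z+\mathbb Z$, so it is never $0$, $1/2$ or $1$. Hence the checks do what their names say, and every allowed execution stays in the open interval $(0,1)$.

A pair is *marked* if $u>1/2$ and $u'<1/2$. The program can check that a pair is marked. By branching, it can also check that a pair is unmarked.

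The program first rotates each variable forward any number of times and checks that both pairs are marked. It then follows $M$.

- For an increment, it rotates both variables of the pair forward and checks that the pair is unmarked.
- For a zero branch, it checks that the pair is marked.
- For a nonzero branch, it checks that the pair is unmarked and rotates both variables backward.

Let $q_{\rm halt}$ be the program state that corresponds to the halting state of $M$.

**Lemma 4.** *The program can reach $q_{\rm halt}$ if and only if $M$ halts.*

*Proof.* Let $(u,u')$ be a pair after the initial rotations. Counter value $n$ is represented by $(u+n\alpha,u'+n\alpha)$ modulo $1$. The pair for $0$ is marked. When the counter has value $n$, the pairs for $1,\dots,n$ have all been checked to be unmarked. So every branch taken is the correct one.

Conversely, suppose that $M$ halts and its counters never exceed $C$. Choose $\beta\in(0,1/2)$ smaller than the distance from $n\alpha$ to $\mathbb Z$ for all $1\le n\le C$. Since $\alpha$ is irrational, the initial rotations can achieve $u\in(1-\beta,1)$ and $u'\in(0,\beta)$. This pair is marked. For $1\le n\le C$, the pair representing $n$ is
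$$\bigl(\{n\alpha\}-(1-u),\ \{n\alpha\}+u'\bigr),$$
where braces denote the fractional part. Its first entry is smaller than its second, so it is unmarked. All checks succeed. ∎

We turn the program into a directed multigraph $\Gamma$ in which each transition $s$ carries a vector $c(s)\in\mathbb R^{11}$.

- Eight coordinates hold the four variables and their complements to $1$.
- Each step is subdivided into three transitions, and the first of them carries the update. States thus have classes in $\mathbb Z_3$, with the original states in class $0$. Each transition leads from a class $j$ to class $j+1$.
- The other three coordinates, the *phase coordinates*, are indexed by $\mathbb Z_3$. A transition from class $j$ subtracts $1/2$ from phase coordinate $j$ and adds $1/2$ to phase coordinate $j+1$.
- Let $y^\circ$ have variables $1/3$, complements $2/3$ and phase coordinates $(3/4,1/4,1/4)$. A transition *init*, with vector $y^\circ-\mathbf 1$, leads from a new state $q_{\rm in}$ to the first program state. Here $\mathbf 1$ is the all-ones vector.
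- We add *padding* transitions with vector $0$: a path of five from a new state $q_{\rm first}$ to $q_{\rm in}$, a path of five from $q_{\rm halt}$ to a new state $q_{\rm last}$, and a loop at $q_{\rm last}$.

Every entry of $c(s)$ has absolute value at most $1$ and has the form $a+b\sqrt2$, with $a\in\mathbb Q$ and $b\in\{-1,0,1\}$.

Our layout will be undirected, so we must allow for agents that turn back. A *loose walk* is a sequence $q_0,s_1,q_1,\dots,s_N,q_N$ in which $q_{n-1}$ and $q_n$ are endpoints of $s_n$, possibly the same endpoint. Its *levels* are the vectors $\hat y_n=\mathbf 1+c(s_1)+\dots+c(s_n)$.

**Lemma 5.**

1. *If $M$ halts, there is a directed walk from $q_{\rm first}$ to $q_{\rm last}$ whose length is divisible by $4$ and whose levels lie in $(0,1]^{11}$.*
2. *Suppose a loose walk starts at $q_{\rm in}$, goes next to the first program state, reaches $q_{\rm halt}$, and has nonnegative levels. Then $M$ halts.*

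*Proof.* Part (1) follows from Lemma 4. The loop at $q_{\rm last}$ adjusts the length.

For (2), stop the walk at its first visit to $q_{\rm halt}$. We show by induction that it is directed. Suppose this holds for the first $n$ transitions, where $1\le n<N$, and let $q_n$ have class $j$. Then phase coordinate $j$ is $3/4$ and the other two are $1/4$.

The transition *init* cannot be used again, since it subtracts $3/4$ from two phase coordinates. So $s_{n+1}$ has its source in class $j$, and this source must be $q_n$.

Suppose that $q_{n+1}=q_n$. Then the walk has not ended, and $s_{n+2}$ must have its source in class $j+1$. But every program transition incident with $q_n$ has its source in class $j$ or $j-1$. Hence $q_{n+1}$ is the target of $s_{n+1}$.

Each variable and its complement stay nonnegative, so the walk is an allowed execution of the program. Lemma 4 applies. ∎

### 5.2 Construction of the Layout

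The graph is undirected and $2r=41$. We will often use $9^2+40^2=41^2$.

**Rings.** The *upper ring* is the cycle $v_0w_1v_1w_2v_2w_3v_3$, where $v_3=v_0$. The point $K_j$ is not a vertex. It lies on the long edge $v_{j-1}w_j$, just before $w_j$.

| $j$ | $v_{j-1}$ | $K_j$ | $w_j$ | $\nu_j=v_j-K_j$ |
|---|---|---|---|---|
| 1 | $(-5000,\,40)$ | $(5000,\,40)$ | $(5001,\,40)$ | $(9,\,40)$ |
| 2 | $(5009,\,80)$ | $(5009,\,10057.4)$ | $(5009,\,10058.4)$ | $(-40,\,9)$ |
| 3 | $(4969,\,10066.4)$ | $(-5024.6,\,72.8)$ | $(-5025.6,\,71.8)$ | $(24.6,\,-32.8)$ |

For each $j$ we have $|K_jv_j|=41$ and $|w_jv_j|<41$. Put $P_j=|v_{j-1}K_j|$ and
$$P=P_1+P_2+P_3=19977.4+9993.6\sqrt2\approx34110.5 .$$
We call $v_0w_1$ the *facing edge*. A *parking vertex* $z=(-10,21)$ is joined to $v_2$ by an edge whose length lies between $11211$ and $11212$. Four agents start at $v_0,v_1,v_2,z$.

The *lower ring*, with its own parking vertex and four agents, is the mirror image in the $x$-axis.

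In the upper ring, the agents at $z$ and $v_2$ must exchange places, and the other two must end at their starts. In the lower ring, the agent at $v_j$ has goal $v_{j+1}$, and the parked agent must end at its start.

**Cells.** Number the transitions of $\Gamma$ by $1,\dots,m$. Put
$$\mu=\frac1{2m},\qquad \kappa=\frac\mu8,\qquad \xi_i=i\Bigl(41+\frac\mu2\Bigr)\quad(0\le i\le11).$$
There are twelve *row agents*. Agent $i$ has its own subgraph, called its *cell*, with centre $(\xi_i,0)$. Agent $0$ keeps track of the state of $\Gamma$. Agent $i\ge1$ keeps track of coordinate $i$. We set $c_0(s)=0$.

Cell $0$ has one *base* vertex for each state. Every other cell has a single base, at its centre, which serves for all states. Each cell has one *foot* vertex for each transition. Bases and feet are distinct rational points on the $x$-axis at distance less than $\kappa$ from the centre.

Each base has a pendant vertical edge of length $9.5$ pointing up, its *up-spike*. Each foot has a pendant vertical edge of length $10$ pointing down, its *down-spike*.

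The foot of $s$ is joined to the bases of the two endpoints of $s$ by two *half-paths*. Their shape lets neighbouring agents compare transitions. Define the intervals
$$A_i=\{\tau:|\tau-4000|\le100(i+1)\},\qquad B_i=\{\tau:|\tau-8000|\le100(12-i)\}.$$
Let $f_{i,s}$ equal $s\mu$ on $A_i$, equal $-s\mu$ on $B_i$, vanish at distance at least $1$ from both intervals, and be linear in between. A half-path of $s$ in cell $i$ satisfies three conditions.

- **(H1)** Its length is $\lambda_{i,s}=(P-39-c_i(s))/2$. In particular, $2\lambda_{i,s}\ge P-40$.
- **(H2)** Its point at arc length $\tau$ from the base is within $\kappa$ of $(\xi_i+f_{i,s}(\tau),0)$.
- **(H3)** The ten units of length next to the base lie on or above the $x$-axis. The ten units next to the foot lie on or below it.

Such paths can be computed, with distinct rational vertices. Indeed, $\lambda_{i,s}=a+b\sqrt2$ for rationals $a>9900$ and $b>0$. The function $f_{i,s}$ has slope at most $1/2$ in absolute value and vanishes beyond $9201$. A fine axis-parallel zigzag therefore satisfies (H2) for the first $9300$ units. The rest of the path zigzags within $\kappa$ of the centre. It uses diagonal edges of total length $b\sqrt2$ and axis-parallel edges of total length $a-9300$.

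For $i\ge1$, the start and goal of agent $i$ are its base. Agent $0$ starts at $(-200,100)$, which is joined to the base of $q_{\rm first}$. Its goal is $(-300,100)$, which is joined to the base of $q_{\rm last}$. These two edges are not counted as part of its cell.

This completes the layout $I_M$, which has $8+12=20$ agents.

### 5.3 Properties of the Layout

Throughout this subsection we fix a solution with $2r=41$, in which discs may touch. A *lower sweep* of cell $i$ is a time at which an agent on the lower facing edge is at $(\xi_i,-40)$. *Upper sweeps* are defined in the same way.

Four agents fit on a ring only while at least one of them is travelling along a long edge. This is a form of the buffering effect described in [9], and it forces regular sweeps.

**Lemma 6.** *If all four agents of a ring stay on its cycle during $[t-P/2,t+P/2]$, then that ring sweeps every cell during this interval.*

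*Proof.* By symmetry we consider the upper ring. Let $p=(\xi_i,40)$, and suppose that no agent is at $p$ during the interval. Cut the cycle at $p$ and order its points as
$$K_1<v_1<K_2<v_2<K_3<v_3 .$$
The agents keep their order along the resulting path. Write their positions as $\theta_1<\theta_2<\theta_3<\theta_4$.

The triangle $K_jw_jv_j$ has diameter $41$, attained only by the pair $K_j,v_j$. So the half-open arc $(K_j,v_j]$ holds at most one agent, and at every time
$$\theta_j>K_j\ \Longrightarrow\ \theta_{j+1}>v_j\qquad(j=1,2,3).\tag{1}$$
Also, an agent in the interior of an edge is performing a full traversal. If a point of that edge is at distance $d$ from the agent, the agent is at that point $d$ time units earlier or later.

Choose $o$ between $v_2$ and $K_3$ such that $|oK_3|+|v_3p|=P/2$. This is possible because $5000\le|v_3p|<5460$ and $P_3>14000$. Then also $|v_2o|+P_2+|pK_1|=P/2$.

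Suppose that $\theta_3(t)>o$. At some time within $|oK_3|$ of $t$ we have $\theta_3>K_3$, and hence $\theta_4>v_3$ by (1). Within a further $|v_3p|$ of that time, agent 4 is at $p$.

Suppose instead that $\theta_3(t)\le o$. At some time within $|v_2o|$ of $t$ we have $\theta_3\le v_2$, and hence $\theta_2\le K_2$ by (1). Within a further $P_2$ we have $\theta_2\le v_1$, and hence $\theta_1\le K_1$. Within a further $|pK_1|$, agent 1 is at $p$.

In both cases $p$ is visited within $P/2$ of $t$, a contradiction. ∎

Let $t_1$ be the first time at which agent $0$ is at its goal. Let $t_0$ be the last earlier time at which it is at its start. It crosses ten padding transitions in between, so $t_1-t_0>8P$.

During $[t_0+400,t_1-400]$, agent $0$ is in its cell. Every point of that cell is at distance less than $41$ from both parking vertices, so these vertices are unoccupied. An agent in the interior of a parking edge is at the parking vertex less than $11212$ time units earlier or later. Hence all ring agents stay on their cycles during $[t_0+P,t_1-P]$, and Lemma 6 applies there.

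Number the traversals of the lower facing edge that sweep cell $0$ during $[t_0+3P,t_1-3P]$ consecutively. Let $b_n^i$ be the time at which traversal $n$ sweeps cell $i$. Agents on an edge cannot pass each other, so the traversals reach all cells in the same order. We have
$$41\le b^i_{n+1}-b^i_n\le P,\qquad |b_n^{i+1}-b_n^i|<42.\tag{2}$$
The upper bound $P$ follows from Lemma 6. The lower bound holds because distinct agents stay $41$ apart, and a single agent must reach an end of the edge before it can return.

At a lower sweep of cell $i$, every point of its half-paths and down-spikes is at distance less than $41$ from the sweeping agent. So agent $i$ is then on an up-spike, strictly above the base. Similarly, at an upper sweep it is on a down-spike, strictly below the foot.

Let $q_n$ be the state whose up-spike agent $0$ occupies at time $b^0_n$. For $i\ge1$, let $a_n^i$ be the last time before $b_n^i$ at which agent $i$ is at its base. Its *energy* is
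$$y_n^i=b_n^i-9-a_n^i .$$
The base is blocked during $(b_n^i-9,b_n^i+9)$, so $y^i_n\ge0$.

**Lemma 7.** *For consecutive traversals $n$ and $n+1$, there is a transition $s$ such that $q_n$ and $q_{n+1}$ are endpoints of $s$ and*
$$y^i_{n+1}\le\min(y^i_n,1)+c_i(s)\qquad(1\le i\le11).$$

*Proof.* *Each agent runs a lap.* Suppose that cell $i$ has no upper sweep between $b_n^i$ and $b^i_{n+1}$. By Lemma 6, the nearest upper sweeps before and after these times are at most $P$ apart. Agent $i$ must traverse a half-path between the first of them and $b_n^i$, and another between $b_{n+1}^i$ and the second. By (H1) and (2), the two upper sweeps are at least $(P-40)+41>P$ apart, a contradiction.

So agent $i$ visits the down-spike of some transition $s_i$ between $b_n^i$ and $b^i_{n+1}$. There is no time for three half-paths. In particular, $q_n$ and $q_{n+1}$ are endpoints of $s_0$.

*All agents choose the same transition.* Write $\lambda=\lambda_{i,s_i}$ and let $40<\tau<\lambda$. At time $b_n^i+\tau$, agent $i$ is within path distance $\tau$ of a base. It has still to reach the foot of $s_i$ and return to a base by time $b_n^i+P$. Its path distance to that foot is therefore at most
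$$P-\tau-\lambda\le\lambda+40-\tau .$$
Thus it is on a half-path of $s_i$, at an arc length in $[\tau-40,\tau]$.

By (2), at time $b_n^i+4000$ the arc lengths of agents $i$ and $i+1$ lie in $A_i$ and $A_{i+1}$. If $s_i>s_{i+1}$, then (H2) bounds their distance by
$$41+\mu/2-\mu+2\kappa<41,$$
which is impossible. At time $b_n^i+8000$, the intervals $B_i$ and $B_{i+1}$ exclude $s_i<s_{i+1}$ in the same way. So all $s_i$ equal one transition $s$.

*The energy bound.* Fix $i\ge1$ and drop the superscript. After $b_n$, the agent returns to its base no earlier than
$$\max(a_n+19,\ b_n+9)=b_n+10-\min(y_n,1).$$
It then traverses two half-paths and goes down and up a down-spike. This takes at least $2\lambda_{i,s}+20=P-19-c_i(s)$. Hence
$$a_{n+1}\ge b_n+P-9-\min(y_n,1)-c_i(s).$$
Together with $b_{n+1}\le b_n+P$, this gives the bound. ∎

**Lemma 8.** *If $I_M$ has a solution with $2r=41$, then $M$ halts.*

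*Proof.* By Lemma 7, the states $q_n$ form a loose walk. Its first sweep occurs by time $t_0+4P$, and its last occurs no earlier than $t_1-4P$. Crossing five padding transitions takes at least $5(P-39)>4P$. So the walk starts in the padding before $q_{\rm in}$ and ends in the padding after $q_{\rm halt}$.

Take its first visit to $q_{\rm halt}$ and its last earlier visit to $q_{\rm in}$. The part between these visits begins by going to the first program state. By Lemma 7 and induction, each level of this part after its first transition is at least the corresponding energy vector. The levels are therefore nonnegative, and Lemma 5(2) applies. ∎

### 5.4 A Solution with Clearance

**Lemma 9.** *If $M$ halts, then $I_M$ has a solution in which all distances always exceed $41$.*

*Proof.* Take the directed walk of Lemma 5(1), with transitions $s_1,\dots,s_N$ and levels $\hat y_n$. Choose $\eta>0$ so small that $3N\eta<1/4$ and
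$$y^i_n:=\hat y_n^i-(3n+1)\eta\in(0,1)\qquad(1\le i\le11,\ 0\le n\le N).$$
Put $y_n^0=1/2-3n\eta$.

*Ring schedule.* The parked agent leaves for $v_2$. After $10000$ time units, the agent at $v_2$ leaves for $w_3$. From then on, whenever an agent leaves $v_{j-1}$ for $w_j$, the agent waiting at $v_j$ leaves along the next long edge $P_j-\eta$ later. The arriving agent waits $200$ time units at $w_j$ and then moves to $v_j$.

This produces waves of period $P-3\eta$, each with one eastward traversal of the facing edge. To stop the ring, the agent due to leave $v_2$ takes the parking edge instead.

The lower ring begins at time $0$ and runs $N+1$ waves. The upper ring begins half a period later and runs $N$ waves. The four agents of a ring leave $v_2$ in a fixed cyclic order, so their final arrangement depends only on the number of waves modulo $4$. Since $4$ divides $N$, it is the goal arrangement in both rings.

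*Row schedule.* Let $b^i_0,\dots,b^i_N$ be the lower sweeps of cell $i$. They all occur after time $29000$. Agent $0$ leaves its start for the base of $q_{\rm first}$ at time $20000$.

Agent $i$ leaves its base at time $b_0^i-9-y_0^i$ and runs up and down the up-spike. For each $s_n$ in turn, it then runs along a half-path, down and up the down-spike, along the other half-path, and up and down the next up-spike. It does not wait. Successive visits to the tips of up-spikes are $P-c_i(s_n)$ apart, so they occur at the times
$$b^i_n+\tfrac12-y^i_n .\tag{3}$$
Agent $0$ leaves for its goal at time $b_N^0+1000$.

It remains to check all pairs of agents.

*Two ring agents.* Agents of different rings are at least $42$ apart vertically.

Consider a handover at $v_j$. Let $e$ and $e'$ be the unit directions of the arriving and departing agents. For $j=1,2,3$, the pair $(\nu_j\cdot e,\ \nu_j\cdot e')$ equals
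$$(9,\ 40),\qquad(9,\ 31/\sqrt2),\qquad(8.2/\sqrt2,\ 24.6).$$
For a departure along the parking edge, $\nu_2\cdot e'>9.6$. Thus $0<\nu_j\cdot e<\nu_j\cdot e'$ in every case.

Before the departure, the vector from the arriving agent to the waiting one is $\nu_j+\sigma e$ with $\sigma\ge\eta$. Its inner product with $\nu_j$ exceeds $41^2$. This inner product increases after the departure, both while the arriving agent approaches $w_j$ and while it waits there. So the distance exceeds $41$. When the arriving agent takes the short edge to $v_j$, the other is already at least $200$ from $v_j$.

At start-up, two agents move on the parking edge and on $v_2w_3$. These edges meet at $v_2$ at an angle greater than $18^\circ$. One of the two agents is always at least $600$ from $v_2$, so their distance exceeds $600\sin18^\circ>41$. In all remaining cases, two agents of a ring are thousands of units apart.

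*Two row agents.* By (3), neighbours follow the same itinerary with a time difference below $43$. The intervals $A_i$ and $B_i$ are nested so that
$$f_{i,s}(\tau)\le f_{i+1,s}(\tau')\qquad\text{whenever }|\tau-\tau'|\le99 .$$
Indeed, a positive left side forces $\tau'\in A_{i+1}$, and a negative right side forces $\tau\in B_i$. By (H2), the horizontal distance between neighbours is at least $41+\mu/2-2\kappa>41$. The same bound holds on the spikes, and while agent $0$ enters or leaves its cell.

*A row agent and a sweeping agent.* Let $b$ be the time at which the sweeping agent passes the abscissa of the spike in use. By (3), the tip of an up-spike is reached less than $1/2$ from the corresponding time $b$. For agent $0$ this uses $3N\eta+\kappa<1/2$.

The tip of a down-spike is reached midway between two of the times (3). Upper sweeps lie midway between lower sweeps. So this tip is reached less than $1/2+\kappa<1$ from the corresponding time $b$.

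In both cases the row agent is on the spike, away from the axis, throughout $[b-9,b+9]$. At time $b+\sigma$ with $|\sigma|\le9$, its distance from the axis exceeds $9-|\sigma|$. The squared distance between the two agents therefore exceeds
$$\sigma^2+(49-|\sigma|)^2\ge41^2 .$$
For $9<|\sigma|\le19$, their horizontal distance exceeds $9$, because the sweeping agent moves horizontally at full speed. Their vertical distance is at least $40$ by (H3). For the rest of the traversal, the horizontal distance exceeds $17$ and the vertical distance exceeds $39$. This suffices, since $17^2+39^2>41^2$.

*A row agent and a parking agent.* Both parked agents leave before time $17100$, so they are far away when agent $0$ enters its cell. No agent arrives at a parking vertex again before time $b_N^0+9000$, long after agent $0$ has left.

Whenever an agent on a parking edge is near the row, agent $0$ is at its start or goal and the other row agents are at their bases. The start and goal are at least $190$ from the parking edges. Each point of a parking edge has $x\le0$ or $|y|>41$, so it is more than $41$ from those bases. Finally, the start and goal of agent $0$ are at least $60$ from both cycles. ∎

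**Theorem 2.** *From a two-counter machine $M$ one can compute a MAPF$_R$ instance with 20 agents, an undirected graph, and integer coordinates and radius, such that:*

- *if $M$ halts, the instance has a solution with clearance;*
- *if $M$ does not halt, the instance has no solution, even with touching allowed.*

*Hence no algorithm distinguishes these two cases.*

*Proof.* Scale the instance $(I_M,41/2)$ by a common denominator of its coordinates and radius. Scaling space and time together preserves solutions and clearance. Lemmas 8 and 9 give the two cases, and Minsky's theorem gives the last statement. ∎

**Corollary 1.** *Every sound MAPF$_R$ solver runs forever on infinitely many unsolvable 20-agent instances with $r=r^*(I)$.*

*Proof.* Suppose that some sound solver runs forever on only finitely many of them. Store these in a table, and run that solver in parallel with the one from Theorem 1. This decides solvability for all 20-agent instances, contrary to Theorem 2. ∎

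## 6 Discussion

### 6.1 Discrete Waits

Li et al. [9] separate MAPF$_R$ from its variant with a fixed wait unit. Lemma 1 relates the two models. The new start times can be chosen so that every wait is a multiple of $h$. So, for any unit $h\le\varepsilon\ell/L$, a solution at radius $r$ gives a discrete-wait solution at radius $r-\varepsilon$. Its cost grows by a factor of at most $1+\varepsilon/L$. In particular, every instance with $r<r^*$ is solvable for all sufficiently small wait units.

### 6.2 Stopping Rules for Best-First Search

Put $h=\varepsilon\ell/L$. By Lemmas 1 and 2, if $(I,r+\varepsilon)$ is solvable, then $(I,r)$ has a solution of cost at most $khS^k$. A solver whose valid lower bound exceeds this number may therefore stop and report that there is no solution at radius $r+\varepsilon$.

The dependence on $\varepsilon$ cannot be dropped. No total computable function of the instance bounds the optimal cost on all 20-agent instances with $r<r^*$. Otherwise Lemma 3 would distinguish the two cases of Theorem 2.

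### 6.3 Numerical Precision

The test in Theorem 1(1) does not need exact collision checks. Let $2\varepsilon<r$. Suppose that a validator accepts every step with separation at least $2(r-\varepsilon)$, and rejects every step with separation below $2(r-2\varepsilon)$. The search of Lemma 2 then either proves that $(I,r)$ is unsolvable or finds a solution at radius $r-2\varepsilon$. The validator may be inconsistent on the steps in between.

## 7 Conclusion

We studied termination for MAPF$_R$ with congruent unit-speed discs on straight-line graphs with rational data. One algorithm solves every solvable instance optimally and refutes every unsolvable one, except at a single critical radius for each layout. That radius can be approximated in polynomial space. No algorithm removes the exception, even with 20 agents, and undecidability persists when solvable instances are promised to have positive clearance.

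Our algorithm establishes a guarantee, and we make no claim about its practical speed. Our reduction uses a disconnected graph with crossing edges of very different lengths. We do not determine whether the exception can be removed on grid maps, or the smallest number of agents for which it is unavoidable.

## References

1. A. Agafonov and K. Yakovlev. Multi-agent path finding for large agents is intractable. *ECAI*, 2025.
2. A. Andreychuk, K. Yakovlev, P. Surynek, D. Atzmon and R. Stern. Multi-agent pathfinding with continuous time. *Artificial Intelligence* 305, 2022.
3. A. Combrink, S. F. Roselli and M. Fabian. Optimal multi-agent path finding in continuous time. arXiv:2508.16410.
4. A. Combrink, S. F. Roselli and M. Fabian. AOC-CBS: Anytime-optimal continuous-time conflict-based search for generalised multi-agent path finding. arXiv:2608.08175.
5. M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. *CSL*, 1999.
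6. S. Gao, J. Avigad and E. M. Clarke. δ-complete decision procedures for satisfiability over the reals. *IJCAR*, 2012.
7. T. A. Henzinger, Z. Manna and A. Pnueli. What good are digital clocks? *ICALP*, 1992.
8. T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. *HSCC*, 2000.
9. A. Li, Z. Chen, M. Vered and D. Harabor. Revisiting conflict-based search with continuous-time. arXiv:2501.07744.
10. T. Murata. Petri nets: Properties, analysis and applications. *Proceedings of the IEEE* 77(4), 1989.
11. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC*, 2000.
12. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2), 1970.
14. G. Sharon, R. Stern, A. Felner and N. R. Sturtevant. Conflict-based search for optimal multi-agent pathfinding. *Artificial Intelligence* 219, 2015.
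15. R. Stern et al. Multi-agent pathfinding: Definitions, variants, and benchmarks. *SoCS*, 2019.
16. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
17. R. Yehoshua, A. Felner and R. Stern. Complete conflict-based search for multi-agent path finding. arXiv:2612.24166.
18. M. Zhang, N. Kamiyama and K. Yoshiwatari. PSPACE-completeness of multi-agent path finding for large agents. arXiv:2608.12955.
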